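# Moment Techniques for the Minimum Distance of Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm which finds a minimum weight codeword of any linear code of length $n$ and dimension $k$ over $\mathbb F_q$. It runs in time $q^{k(1-\gamma/\log(2n/k))}\,\mathrm{poly}(n,\log q)$, where $\gamma>0$ is an absolute constant. For binary codes of rate $R$, the best earlier bound we know of saves about a $\sqrt R$ fraction of the exponent of exhaustive search. Ours saves an $\Omega(1/\log(2/R))$ fraction, and so runs in time $2^{k-\Omega(k/\log k)}$ for every polynomial length.

For binary codes of any length we also give a deterministic $(1+\epsilon)$-approximation in time $2^{k(1-\gamma/\log(1/\epsilon))}\,\mathrm{poly}(n)$. Finally, we bound the number of codewords in a ball whose radius is the minimum distance.

All three results come from one dimension-free inequality for the moments of the inner product of two independent random vectors.

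## 1 Introduction

The minimum distance of a linear code is the smallest Hamming distance between two of its codewords. Computing it is a closest pair problem for a set of $q^k$ points given by a generator matrix. The problem is NP-hard [17], and exhaustive search solves it in time $q^k\,\mathrm{poly}(n)$. Indyk [8], in his work on deterministic and Las Vegas algorithms for proximity problems in Hamming space, asked for further relations between these problems and NP-complete ones. Here we use the geometry of separated point sets to get a faster algorithm for the minimum distance.

The classical methods are based on information sets [13, 7]. They save a constant fraction of the exponent $k$ when the rate $R=k/n$ is fixed. For binary codes of low rate, however, this fraction is only of order $R$ in the worst case.

One can do better by splitting the generator matrix in half and calling an offline nearest neighbor algorithm. The randomized algorithm of Alman, Chan and Williams [1] then saves a fraction $\Omega(\sqrt R/\log^{3/2}(1/R))$. To our knowledge this is the best published worst-case bound, and it saves nothing once $n\ge k^3$. For a $(1+\epsilon)$-approximation, the same route saves a fraction of about $\epsilon^{1/3}$ with randomization and about $\epsilon^{1/2}$ without it [16, 1, 2].

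On the other side, Stephens-Davidowitz and Vaikuntanathan [15] showed that the Strong Exponential Time Hypothesis (SETH) rules out saving a constant fraction independent of the length. This leaves open how quickly the saving must decay as the code gets longer.

**Our results.** We show that the saving need only decay logarithmically. Below, $\gamma$ denotes a positive absolute constant. We give:

- a deterministic exact algorithm with running time $q^{k(1-\gamma/\log(2n/k))}\,\mathrm{poly}(n,\log q)$, over every finite field (Theorem 3);
- a deterministic $(1+\epsilon)$-approximation algorithm for binary codes with running time $2^{k(1-\gamma/\log(1/\epsilon))}\,\mathrm{poly}(n)$, for $0<\epsilon\le 1/2$ (Theorem 4);
- an upper bound of $4q^{k(1-\gamma/\log(qn/k))}$ on the number of codewords in any ball whose radius is the minimum distance, and an algorithm which lists them in this time up to a factor $\mathrm{poly}(n,q)$ (Theorem 2).

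Thus the dependence on the rate and on $\epsilon$ improves exponentially. The first bound has the same form as the standard bound for CNF satisfiability with $k$ variables and $n$ clauses [5]. The algorithms do not use fast matrix multiplication.

The third result limits the locally dense codes used in hardness reductions [6, 9, 15]. Codes can have exponentially many words of minimum weight [4], and for long binary codes the saving in our bound is optimal up to a factor $O(\log k)$.

There are three limitations. The constant $\gamma$ is very small. For binary codes, the saving of the exact algorithm outweighs its $\mathrm{poly}(n)$ factor only when $\log n$ is below a small multiple of $\sqrt k$. We also do not solve the nearest codeword problem at arbitrary radius.

**Our techniques.** As in Valiant's algorithm [16], we compare two groups of points at once by summing $t$-th powers of inner products. This works when a close pair has a much larger inner product than a typical pair, where "typical" refers to the $t$-th moment. A worst-case instance need not have such a gap. We create one by moving the origin into a dense cap, as Andoni and Razenshteyn [3] do for hashing.

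The main step is to prove that a dense cap exists whenever the gap is missing. In a separated set, inner products of distinct points have a common upper bound, and this controls their moments of very high order. We show that, in the absence of dense caps, the moments of lower order must then be much smaller (Theorem 1). The constants depend neither on the dimension nor on the lengths of the vectors. This is the source of the logarithmic dependence on the rate.

The proof bounds the best constant in the inequality by a multiple of its own square root. It uses the chain rule argument familiar from correlation rounding [14]. Elsewhere we use the positivity of odd moments (as in [10]), the rank argument of Welch [19], and Maurey's sampling method. The approximation algorithm combines the parity sampling of [11] with a variant of the "divide and conquer" step of [8].

## 2 Preliminaries

**Notation:** We write $|x|$ for the Euclidean norm of a vector or tensor, $\mathrm{wt}$ for Hamming weight and $d(\cdot,\cdot)$ for Hamming distance. For a real random variable, $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. All random vectors are finitely supported. The function $\log$ is to base 2. Relative entropy $D(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$ use natural logarithms. The sign $\lesssim$ hides an absolute constant.

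A code is given by a linear map $G:\mathbb F_q^k\to\mathbb F_q^n$, with the field given explicitly. When we speak of its minimum distance, $G$ is injective.

**Definition 1** *For a random vector $X$ and an even $t\ge2$, let $M_t(X)=|\mathbb E X^{\otimes t}|^{1/t}$.*

**Fact 1** *Let $X'$ be an independent copy of $X$.*

- *(a) $M_t(X)^2=\|\langle X,X'\rangle\|_t$, so $M_t$ is nondecreasing in $t$. Also $\mathbb E\langle X,X'\rangle^j\ge0$ for every integer $j\ge1$.*
- *(b) If $X,Y$ are independent, then $\|\langle X,Y\rangle\|_t\le M_t(X)M_t(Y)$. In particular $\|\langle X,u\rangle\|_t\le M_t(X)|u|$ for a fixed vector $u$.*
- *(c) $M_t(X+Y)\le M_t(X)+M_t(Y)$ for any jointly distributed $X,Y$, and $M_t(X)\le\max|X|$.*
- *(d) If the law of $Y$ is at most $\kappa$ times the law of $X$, then $M_t(Y)\le\kappa^{1/t}M_t(X)$. The value of $M_t$ on a mixture of laws is at most its maximum over the components.*

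**Proof.** For independent vectors, $\mathbb E\langle X,Y\rangle^j=\langle\mathbb EX^{\otimes j},\mathbb EY^{\otimes j}\rangle$. This gives (a) and (b). For (c), expand $\langle X+Y,X'+Y'\rangle$ and apply Minkowski's inequality and (b). Part (d) follows from (a) and the definition. ∎

**Fact 2** *Suppose that under a law $\mu$ we have $\|\xi\|_r\le\sigma\sqrt r$ for all $r\ge1$. Then for any law $\pi$, with $D=D(\pi\|\mu)$,*
$$\mathbb E_\pi\xi-\mathbb E_\mu\xi\lesssim\sigma\sqrt D\qquad\text{and}\qquad\mathbb E_\pi\xi^2\lesssim\sigma^2(1+D).$$

**Proof.** The assumption implies $\ln\mathbb E_\mu e^{\lambda(\xi-\mathbb E_\mu\xi)}\le C\lambda^2\sigma^2$ and $\mathbb E_\mu e^{\xi^2/(C\sigma^2)}\le2$ for an absolute $C$ [18, Sections 2.5–2.6]. Now apply the inequality $\mathbb E_\pi f\le D+\ln\mathbb E_\mu e^f$ and optimize $\lambda$. ∎

## 3 An inequality for inner products

In this section we show that a random vector whose inner products have comparable low and high moments is biased on a large event. Throughout, $s\ge2$ is even and $L=s/18$.

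**Definition 2** *A random vector $X$ is $s$-**diffuse** if $M_s(X)\le1$ and $\|\langle X,u\rangle\|_r\le\sqrt{r/s}$ for all unit vectors $u$ and all real $r\in[1,s]$.*

The argument has three steps:

1. Split an arbitrary law into caps, each of which is diffuse around its own center.
2. Use this splitting to bound the inner product of two dependent vectors by their mutual information.
3. Apply that bound to averages of independent copies of a diffuse vector.

**Caps.** Let $\mathrm{Cap}(c)=\{x:\langle x,c\rangle\ge|c|^2\}$, so that $\mathrm{Cap}(0)$ is the whole space. A *best center* of a law $\nu$ is a maximizer of $e^{L|c|^2}\nu(\mathrm{Cap}(c))$ over $|c|\le3$. One exists by upper semicontinuity. Comparing it with $0$ shows that $\nu(\mathrm{Cap}(c))\ge e^{-L|c|^2}$.

**Lemma 1** *There is an absolute constant $C_0\ge1$ with the following property. Let $c$ be a best center of $\nu$, and let $Y$ have law $\nu$ conditioned on $\mathrm{Cap}(c)$. If $|c|\le2$ and $M_s(Y)\le e^2$, then $(Y-c)/C_0$ is $s$-diffuse.*

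**Proof.** By Fact 1, $M_s(Y-c)\le10$. Let $u$ be either a unit vector orthogonal to $c$, or $c/|c|$. Let $0\le\lambda\le1$.

If $y\in\mathrm{Cap}(c)$ and $\langle y-c,u\rangle\ge\lambda$, then $y\in\mathrm{Cap}(c+\lambda u)$. Moreover $|c|^2+\lambda^2\le|c+\lambda u|^2\le9$. The maximality of $c$ therefore gives
$$\Pr[\langle Y-c,u\rangle\ge\lambda]\le e^{-L\lambda^2}.$$
For $u=c/|c|$ the inner product is never negative. So in both cases $\xi=|\langle Y-c,u\rangle|$ satisfies $\Pr[\xi\ge\lambda]\le2e^{-L\lambda^2}$ for $\lambda\le1$. For $1\le r\le s/2$ it follows that
$$\|\xi\|_r\le\|\min(\xi,1)\|_r+\|\xi\|_{2r}\Pr[\xi>1]^{1/(2r)}\lesssim\sqrt{r/s}+e^{-s/(36r)}\lesssim\sqrt{r/s}.$$
For $s/2<r\le s$ we use $\|\xi\|_r\le10$. A general unit vector is handled by splitting it into components parallel and orthogonal to $c$. ∎

To *peel* a subset $R_1$ of the support of $\nu$, repeat the following for $i=1,2,\dots$ while $R_i$ is nonempty. Take a best center $c_i$ of $\nu(\cdot\mid R_i)$, and set $S_i=R_i\cap\mathrm{Cap}(c_i)$ and $R_{i+1}=R_i\setminus S_i$. Then
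$$\nu(S_i)\ge e^{-L|c_i|^2}\nu(R_i),\qquad\sum_i\nu(S_i)\ln\frac1{\nu(R_i)}\le\int_0^1\ln\frac1x\,dx=1.\tag{1}$$

**Dependent pairs.** Fix $s$. Let $A$ be the smallest number $\ge1$ such that
$$M_t(X)^2\le A\sqrt{t/s}\quad\text{for all $s$-diffuse $X$ and all even $t\le s$.}\tag{2}$$
Clearly $A\le\sqrt s$. We will show that $A\lesssim\sqrt A$; none of the hidden constants below depends on $A$. Let $B=4C_0^2$, and let $\phi(\xi)$ be the point of $[-B,B]$ closest to $\xi$.

**Lemma 2** *Let $\mu$ be the law of an $s$-diffuse vector. Let $X,Y$ be jointly distributed on its support. Put $I=I(X;Y)$, and let $\Delta$ be the sum of the relative entropies of the two marginals with respect to $\mu$. Then*
$$\mathbb E\,\phi(\langle X,Y\rangle)\lesssim A\sqrt{I/s}+(I+\Delta+1)/s.$$

**Proof.** *One pair of pieces.* Let $U,V$ be independent, with $U/C_0$ and $V/C_0$ both $s$-diffuse. Let $\pi$ be a law on pairs whose relative entropy with respect to the law of $(U,V)$ is $D$. We claim that for all vectors $c,c'$,
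$$\mathbb E_\pi\,\phi(\langle c+U,c'+V\rangle)\lesssim A\sqrt{D/s}+(D+1)/s+|c|^2+|c'|^2.\tag{3}$$

Put $\xi=\langle U,V\rangle$, $\zeta=\langle U,c'/|c'|\rangle$ and $\zeta'=\langle V,c/|c|\rangle$, where $0/|0|=0$. Then
$$\phi(\langle c+U,c'+V\rangle)\le\phi(\xi)+|c|^2+|c'|^2+\min(\zeta^2,2B)+\min(\zeta'^2,2B).$$

Consider first the product law. By (2), Fact 1(b) and $|\phi|\le B$, we have $\|\phi(\xi)\|_r\lesssim A\sqrt{r/s}$ for all $r\ge1$. Further, $|\mathbb E\xi|\le|\mathbb EU||\mathbb EV|\le C_0^2/s$, and
$$\mathbb E|\xi-\phi(\xi)|\le B^{1-s}\,\mathbb E\xi^s\le B\,4^{-s}.$$
Hence Fact 2 gives $\mathbb E_\pi\phi(\xi)\lesssim 1/s+A\sqrt{D/s}$.

Similarly, $\|\min(|\zeta|,\sqrt{2B})\|_r\lesssim\sqrt{r/s}$ for all $r\ge1$ under the product law. Fact 2 gives $\mathbb E_\pi\min(\zeta^2,2B)\lesssim(D+1)/s$, and the same holds for $\zeta'$. This proves (3).

*Splitting a marginal.* Let $\nu$ be the law of $X$. The negative terms in the sum defining $D(\nu\|\mu)$ total at least $-1$, so the positive terms total at most $\Delta+1$. Thus the set $S_0=\{x:\nu(x)>e^s\mu(x)\}$ has $\nu(S_0)\le(\Delta+1)/s$. Peel the rest of the support into $S_1,S_2,\dots$. By the log-sum inequality,
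$$\sum_{i\ge1}\nu(S_i)\ln\frac{\nu(S_i)}{\mu(S_i)}\le\Delta+1.$$

We also have $\mu(S_i)\le e^{1-2L|c_i|^2}$. Indeed, let $r=2L|c_i|^2=s|c_i|^2/9\le s$. The bound is trivial if $r<1$. Otherwise Markov's inequality for the $r$-th moment gives $\mu(\mathrm{Cap}(c_i))\le3^{-r}$.

Combining these two estimates with (1), we get
$$L\sum_{i\ge1}\nu(S_i)|c_i|^2\le\Delta+3,\qquad\sum_{i\ge1}\nu(S_i)\ln\frac1{\nu(S_i)}\le\Delta+4.\tag{4}$$

Call $S_i$ *good* if $i\ge1$, $|c_i|\le2$ and $\nu(S_i)\ge e^{-s}$. By (4), the other pieces have total mass $\lesssim(\Delta+1)/s$. For a good piece we have $\nu(\cdot\mid S_i)\le e^{2s}\mu$. By Fact 1(d), Lemma 1 applies to it.

*Combining the pieces.* Split the law $\nu'$ of $Y$ in the same way, into pieces $S'_j$. Let $D_{ij}$ be the relative entropy of the law of $(X,Y)$, conditioned on $S_i\times S'_j$, with respect to $\nu(\cdot\mid S_i)\otimes\nu'(\cdot\mid S'_j)$. The expectation of $D_{ij}$ equals $I$ minus the mutual information of the two labels $i,j$. In particular it is at most $I$.

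Apply (3) when both pieces are good, and $\phi\le B$ otherwise. Averaging, with (4) and the concavity of the square root, gives the lemma. ∎

**Averages.** Next we show that averaging $m$ independent copies reduces the $s$-th moment of the inner product to $O(A/m)$.

**Lemma 3** *Let $X$ be $s$-diffuse and symmetric, and let $1\le m\le s/2$. The average $Z$ of $m$ independent copies of $X$ satisfies $M_s(Z)^2\lesssim A/m$.*

**Proof.** Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent with the law $\mu$ of $X$. Put $\xi_{ij}=\langle X_i,Y_j\rangle$. We must bound $\|m^{-2}\sum_{i,j}\xi_{ij}\|_s$. We start with $F=m^{-2}\sum_{i,j}\phi(\xi_{ij})$.

Let $\Pi$ be any other law of the $2m$ vectors, with finite $D=D(\Pi\|\mu^{\otimes2m})$. Under $\Pi$, the chain rule gives
$$\sum_{i,j}I(X_i;Y_j\mid X_{<i},Y_{<j})=I(X_1,\dots,X_m\,;Y_1,\dots,Y_m)\le D.$$
It also gives, for each $j$,
$$\sum_i\mathbb E\,D\big(\mathrm{law}(X_i\mid X_{<i},Y_{<j})\,\big\|\,\mu\big)\le D,$$
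and symmetrically for the $Y_j$.

Apply Lemma 2 to $(X_i,Y_j)$ conditioned on $(X_{<i},Y_{<j})$. On average over $i$, $j$ and the conditioning, we have $I\le D/m^2$ and $\Delta\le2D/m$. Therefore
$$\mathbb E_\Pi F\lesssim\frac Am\sqrt{D/s}+\frac{D/m+1}{s}\lesssim\frac Am\Big(1+\frac Ds\Big).$$

Now take $\Pi$ to be the product law conditioned on $F\ge\lambda$, so that $D=-\ln\Pr[F\ge\lambda]$. This shows that $\Pr[F\ge C(A/m)(1+y)]\le e^{-sy}$ for all $y\ge0$, with $C$ absolute. Since $F$ is symmetric, $\|F\|_s\lesssim A/m$.

It remains to bound $\eta_{ij}=|\xi_{ij}-\phi(\xi_{ij})|$. Since $\mathbb E\xi_{ij}^s\le1$, we have $\mathbb E\eta_{ij}^r\le B^{r-s}$ for $1\le r\le s$. Partition the pairs $(i,j)$ into $m$ perfect matchings. Within one matching the variables are independent.

Expand the $s$-th power of their sum. At most $m^aa^s\le(m2^s)^a$ terms involve exactly $a$ distinct variables, and each such term has expectation at most $B^{s-as}$. As $m2^sB^{-s}\le1/2$, the total is at most $B^s$. Hence $\|m^{-2}\sum_{i,j}\eta_{ij}\|_s\le B/m$. ∎

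We can now bound $A$. Let $X$ be $s$-diffuse and let $t\le s$ be even. Multiplying $X$ by a random sign changes none of the quantities involved, so assume that $X$ is symmetric. Let $m=\lfloor s/t\rfloor$, and let $Z$ be as in Lemma 3, independent of $X$.

For a fixed vector $x$, all terms in the multinomial expansion of $\mathbb E\langle x,Z\rangle^{mt}$ are nonnegative. Keeping only the term in which each copy appears $t$ times, we get
$$\mathbb E\langle x,Z\rangle^{mt}\ge\frac{(mt)!}{m^{mt}(t!)^m}\big(\mathbb E\langle x,X\rangle^t\big)^m\ge e^{-mt}\big(\mathbb E\langle x,X\rangle^t\big)^m.$$
Average over $x$ distributed as $X$ and apply Jensen's inequality. This gives
$$M_t(X)^2\le e\,\|\langle X,Z\rangle\|_{mt}\le e\,M_s(X)M_s(Z)\lesssim\sqrt{A/m}\lesssim\sqrt A\,\sqrt{t/s}.$$
By the minimality of $A$ in (2), $A\lesssim\sqrt A$. So $A$ is bounded independently of $s$, and we have the following.

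**Theorem 1** *There is an absolute constant $A$ such that $M_t(X)^2\le A\sqrt{t/s}$ for all even $2\le t\le s$ and every $s$-diffuse $X$.*

We will use it in the following form.

**Corollary 1** *For every $\beta\in(0,1)$ there is an integer $K\ge2$ with the following property. Let $t$ be even and $s=Kt$. If $M_s(X)\le1$ and $M_t(X)>\beta$, then some event $E$ satisfies $\Pr[E]\ge e^{-2s}$ and $|\mathbb E[X\mid E]|\ge\beta/3$.*

**Proof.** Peel the support of $X$, and stop as soon as the remaining set $R$ has mass below $e^{-s}$. By (1), every piece has mass at least $e^{-2s}$. If some $|c_i|\ge\beta/3$, take $E=\{X\in S_i\}$; the mean of a subset of $\mathrm{Cap}(c_i)$ has norm at least $|c_i|$.

Otherwise Lemma 1 applies to every piece. Write
$$X=\sum_ic_i1_{S_i}+\sum_i(X-c_i)1_{S_i}+X1_R.$$
The first term has $M_t\le\beta/3$. The second has $M_t\le C_0\sqrt A\,K^{-1/4}$, by Theorem 1 and Fact 1(d). For the third, the Cauchy–Schwarz inequality gives
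$$M_t(X1_R)^{2t}\le\|\langle X,X'\rangle\|_{2t}^t\,\Pr[X\in R]\le e^{-s},$$
so it has $M_t\le e^{-K/2}$. For large $K$ the three bounds sum to at most $\beta$, a contradiction. ∎

## 4 Finding a regular cluster

In this section we show that every large separated set contains a subset on which $t$-th powers detect close pairs, and that such a subset can be found deterministically. We work in dimension $bs$, where $b\ge2$, and divide the coordinates into $s$ *blocks* of size $b$. The goal is a running time of $b^{O(s)}$.

**Finding a direction.** Corollary 1 does not say how to find the event $E$, and a net of all directions is too large to search. Instead we search inside one block at a time.

For an integer $\ell$, let $\mathcal F_\ell\subset\mathbb Z^b$ be the set of sums of $\ell$ vectors $ze_i$, where $e_i$ is a standard basis vector and $z$ is an integer with $|z|\le b+1$. Its size is $b^{O(\ell)}$.

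**Lemma 4** *Let $\Gamma$ be a $b\times b$ positive semidefinite matrix of trace 1, let $v$ be a unit vector, and let $a$ be a vector with $\langle a,v\rangle\ne0$. At least one of the following holds:*

- *(i) some nonzero column $f$ of $\Gamma$ has $|\langle f,v\rangle|\ge|f|/\ell$;*
- *(ii) some $g\in\mathcal F_\ell$ has $\langle g,a\rangle\ne0$ and $\langle g,a\rangle^2\ge(\ell/4)\,\langle a,v\rangle^2\,g^T\Gamma g$.*

**Proof.** If (i) fails, then $|\Gamma v|^2\le\mathrm{tr}(\Gamma^2)/\ell^2$, so $v^T\Gamma v\le1/\ell$.

Choose $i$ with probability $p_i=(v_i^2+1/b)/2$. The number $v_i/p_i$ has absolute value at most $\sqrt b$. Round it randomly and without bias to an adjacent integer $z$. The vector $W=ze_i$ has mean $v$, and
$$\mathbb E\,W^T\Gamma W\le\sum_i(v_i^2/p_i+p_i)\Gamma_{ii}\le3.$$

Let $g$ be a sum of $\ell$ independent copies of $W$. Then $\mathbb E\,g^T\Gamma g\le3\ell+\ell^2v^T\Gamma v\le4\ell$, while $\mathbb E\langle g,a\rangle^2\ge\ell^2\langle a,v\rangle^2$. So some outcome satisfies (ii). ∎

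**Lemma 5** *For every $\beta\in(0,1)$ there is $\sigma>0$ with the following property. Let $X$ be uniform on a given finite set, with $M_s(X)\le1$, and suppose that an event as in Corollary 1 exists. Then a list of $b^{O(s)}$ vectors can be computed deterministically which contains some $v\ne0$ with*
$$\Pr\big[\langle X,v\rangle\ge2\sigma|v|\big]\ge\sigma^2e^{-4s}.$$
*The running time is $b^{O(s)}$ times a polynomial in the input size, with constants depending only on $\beta$. The list does not change if $X$ is rescaled.*

**Proof.** We describe a procedure which makes guesses. The list consists of its outputs over all sequences of guesses.

Let $u$ be the unit vector in the direction of $\mathbb E[X\mid E]$, and let $u_J$ be its restriction to a block $J$. Put $\theta=\beta/96$ and $\ell=\lceil4\theta^{-4}\rceil$. The tensor $T=\mathbb EX^{\otimes s}$ satisfies $|T|\le1$ and
$$T(u,\dots,u)\ge e^{-2s}(\beta/3)^s\ge(4\theta)^s.$$

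*Choosing blocks.* Expand $u=\sum_Ju_J$ in each of the $s$ arguments. There are at most $4^s$ multisets of $s$ blocks. So one multiset $J_1,\dots,J_s$, which has $N$ distinct orderings, satisfies $N\,|T(u_{J_1},\dots,u_{J_s})|\ge\theta^s$. Guess it, and let $T'$ be the restriction of $T$ to $J_1\times\dots\times J_s$. Define
$$v_i=\frac{u_{J_i}}{|u_{J_i}|},\qquad\kappa=\frac{|T'(v_1,\dots,v_s)|}{|T'|},\qquad p=N\prod_i|u_{J_i}|^2.$$
By the symmetry of $T$ we have $N|T'|^2\le1$, and therefore $\kappa\sqrt p\ge\theta^s$.

Note that $p$ is the probability of obtaining this multiset from $s$ independent draws, each of which picks $J$ with probability $|u_J|^2$. Since $\kappa\le1$ and $p\le1$, we get $\kappa\ge\theta^s$ and $p\ge\theta^{2s}$.

*Processing the arguments.* Do the following for $i=1,\dots,s$. View the current tensor $T'$ as a matrix $Q$ whose rows are indexed by argument $i$, and let $\Gamma=QQ^T/|T'|^2$. Let $a$ be the vector obtained by substituting $v_j$ for every other remaining argument $j$. Apply Lemma 4 to $\Gamma$, $v_i$ and $a$, and guess which case holds.

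- In case (i), guess the column $f$, record it for the block $J_i$, and leave $T'$ unchanged.
- In case (ii), guess $g$ and substitute it for argument $i$.

Let $\kappa$ always refer to the current tensor and the vectors $v_j$ of its remaining arguments. In case (ii) the norm of the tensor is multiplied by $\sqrt{g^T\Gamma g}$, and its value changes from $\langle a,v_i\rangle$ to $\langle a,g\rangle\neq 0$. So $\kappa$ grows by a factor of at least $\sqrt\ell/2\ge\theta^{-2}$. As $\kappa\le1$ always, case (ii) occurs at most $s/2$ times.

*Assembling the vector.* Let $\mathcal J$ be the set of blocks with a recorded column, and let $\rho=\sum_{J\in\mathcal J}|u_J|^2$. At least half of the multiset lies in $\mathcal J$, so $p\le2^s\rho^{s/2}$. Thus $\rho\ge\theta^4/4$.

Keep one column $f_J$ for each $J\in\mathcal J$, scaled to have norm in $[1,2]$. Guess the integers $z_J=\pm\lceil\sqrt s\,|u_J|\rceil$, where the sign is that of $\langle f_J,u_J\rangle$. Their absolute values sum to at most $2s$, so there are $2^{O(s)}$ choices.

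Output $v=\sum_Jz_Jf_J$, with each $f_J$ placed in its own block. Then $|v|\le4\sqrt s$ and $\langle v,u\rangle\ge\sqrt s\,\rho/\ell$. Hence $\xi=\langle X,v\rangle/|v|$ satisfies $\mathbb E[\xi\mid E]\ge4\sigma$ whenever $\sigma\le\beta\theta^4/(192\ell)$. Since $\|\xi\|_2\le1$,
$$2\sigma\Pr[E]\le\mathbb E\,\xi1_{\xi\ge2\sigma}\le\Pr[\xi\ge2\sigma]^{1/2}.$$
This is the required bound. There are $b^{O(s)}$ sequences of guesses, and $T'$ has $b^s$ entries, which gives the running time. ∎

**Moving the center.** From now on $\beta=1/64$. We take $K$ from Corollary 1, and a rational $\sigma\le1/2$ from Lemma 5. As before, $t$ is even and $s=Kt$. Fix an integer $w\ge1$.

**Definition 3** *A **regular cluster** is a triple $(S,c,\alpha)$ with $\alpha>0$ such that*

- *$|x-c|^2\ge w+\alpha$ for all $x\in S$, and*
- *$M_t(x-c)\le\sqrt\alpha/16$ for $x$ uniform in $S$.*

**Lemma 6** *There is an absolute constant $C_1$ with the following property. Let $b\ge96^2$, and let $P\subset\{0,1\}^{bs}$ consist of $b^{C_1s}$ points. Suppose that $|x|^2\le bw$ and $|x-x'|^2\ge2w$ for all distinct $x,x'\in P$. Then a regular cluster with $S\subset P$ and $|S|\ge2^t$ can be found deterministically in time $b^{O(s)}$. Its $\alpha$ and the coordinates of its center are rationals with $O(\log(bs))$ bits.*

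**Proof.** We maintain $S$, $c$ and $\alpha$ such that
$$|x-c|^2\le w+\alpha\ \text{ for all }x\in S,\qquad\alpha\ge w/b,\qquad|S|\ge(2b)^{s+1}.$$
Initially $S=P$, $c=0$ and $\alpha=bw$. Let $X=x-c$ for $x$ uniform in $S$. The invariants have two consequences.

*First, $M_s(X)^2\le4\alpha$.* Let $\xi=\langle X,X'\rangle$. For distinct points, separation gives $\xi\le\alpha$. For equal points, $\xi\le w+\alpha\le2b\alpha$. Since $\mathbb E\xi^{s+1}\ge0$ and $s+1$ is odd,
$$\mathbb E|\xi|^{s+1}\le2\,\mathbb E\max(\xi,0)^{s+1}\le2\alpha^{s+1}\big(1+(2b)^{s+1}/|S|\big)\le4\alpha^{s+1}.$$

*Second, $\alpha\ge2w/b$.* By separation, at most one point has $|x-c|^2<w/2$. So the positive semidefinite matrix $\mathbb E\,X^{\otimes s/2}(X^{\otimes s/2})^T$ has trace at least $\frac12(w/2)^{s/2}$. Its rank is at most $\binom{bs+s/2}{s/2}\le(9b)^{s/2}$.

The Frobenius norm of this matrix is $M_s(X)^s$, and it is at least the trace divided by the square root of the rank. Hence $4\alpha\ge M_s(X)^2\ge w/(12\sqrt b)$, which suffices because $b\ge96^2$.

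In each round we perform the first of the following steps that applies.

1. If at least half of $S$ has $|x-c|^2\le w+\alpha/2$, keep these points and halve $\alpha$.

2. If $M_t(X)>\sqrt\alpha/32$, then Corollary 1 and Lemma 5 apply to $X/(2\sqrt\alpha)$. For each nonzero $v$ in the list, consider the center $c^+=c+\sigma\sqrt\alpha\,v/|v|$. For one of them, at least a $\sigma^2e^{-4s}$ fraction of $S$ has $\langle x-c,v\rangle\ge2\sigma\sqrt\alpha\,|v|$, and hence $|x-c^+|^2\le w+\alpha-3\sigma^2\alpha$.

   Round each candidate center to a dyadic grid of side $1/\mathrm{poly}(bs)$. Since $1\le w\le bs$ and $w/b\le\alpha\le bw$, this changes the squared distances by at most $2\sigma^2\alpha$. Replace $\alpha$ by $(1-\sigma^2)\alpha$. Choose the rounded center whose ball of squared radius $w+\alpha$ contains the most points of $S$, and keep these points.

3. Otherwise, output the points with $|x-c|^2>w+\alpha/2$, with center $c$ and parameter $\alpha/2$. They are more than half of $S$. By Fact 1(d) their $M_t$ is at most $\sqrt{2\alpha}/32=\sqrt{\alpha/2}/16$, so they form a regular cluster.

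Steps 1 and 2 multiply $\alpha$ by a factor in $[1/2,1-\sigma^2]$. By the second consequence, $\alpha\ge w/b$ is preserved. So there are $O(\log b)$ rounds. Each keeps a $2^{-O(s)}$ fraction of the points, so the invariant on $|S|$ also holds throughout if $C_1$ is large. ∎

**Comparing two clusters.** For regular clusters $(S,c,\alpha)$ and $(S',c',\alpha')$ define
$$\Theta=|c-c'|^2+\alpha+\alpha',\qquad\psi(x,x')=|x-c|^2+|x'-c'|^2+|c-c'|^2-|x-x'|^2.$$

**Lemma 7** *If $x\in S$, $x'\in S'$ and $|x-x'|^2\le2w$, then $\psi(x,x')\ge\Theta$. For independent uniform $x\in S$ and $x'\in S'$, we have $\|\psi(x,x')\|_t\le\Theta/8$.*

**Proof.** The first claim is immediate from Definition 3. For the second, put $z=c-c'$. Then
$$\psi=2\langle x-c,x'-c'\rangle-2\langle x-c,z\rangle+2\langle x'-c',z\rangle.$$
By Fact 1(b),
$$\|\psi\|_t\le\frac{\sqrt{\alpha\alpha'}}{128}+\frac{(\sqrt\alpha+\sqrt{\alpha'})|z|}{8}\le\frac{\alpha+\alpha'}{256}+\frac{\alpha+\alpha'+2|z|^2}{16}\le\frac\Theta8.\qquad∎$$

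Lemma 7 assumes nothing about the relative position of the clusters. We may therefore move one of them by any isometry.

## 5 Exact algorithm for the minimum distance

In this section we solve the following listing problem, and then reduce the minimum distance to it. We are given:

- a linear map $G:\mathbb F_q^k\to\mathbb F_q^n$, not necessarily injective;
- a word $y\in\mathbb F_q^n$ and an integer $w\ge1$;
- a subspace $H$ of dimension $h\ge1$ such that $\mathrm{wt}(Gz)\ge w$ for all nonzero $z\in H$.

A *solution* is a message $z\in\mathbb F_q^k$ with $d(Gz,y)\le w$. We want to list all solutions.

**Small radius.** Suppose that $w\le h/10$. Choose $h$ coordinates on which $G$, restricted to $H$, is a bijection. A solution is determined by its coset of $H$ and by the error on these coordinates. This leaves at most
$$q^{k-h}\sum_{j\le h/10}\binom hjq^j\le q^{k-0.4h}$$
candidates, and we check them all. From now on $w>h/10$.

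**Parameters.** Let $\Lambda=\log(qn/h)$. Since $n\ge h$, we have $\Lambda\ge\log q$. Let $t$ be the largest even integer not exceeding $\gamma h\log q/\Lambda$, where $\gamma$ is a small constant. Then
$$2^{-t}\le4q^{-\gamma h/\Lambda}.\tag{5}$$
If $t=0$ we use exhaustive search. Otherwise put $s=Kt$ and $b=\max(96^2,\lceil10qn/s\rceil)$.

For small $\gamma$ we have $s\le h$, and therefore $n\le bw$. Also $h/s\le2\Lambda/\gamma$, so $\log b\lesssim\Lambda\log(1/\gamma)$. It follows that
$$s\log b\lesssim\gamma\log(1/\gamma)\cdot h\log q.$$
We can thus fix $\gamma$ so that each of the finitely many quantities of the form $b^{O(s)}$ used below is at most $q^{\lfloor h/4\rfloor}$.

**Clusters.** Write $\mathbb F_q^k=H_1\oplus H_2\oplus H_3$, where $H_1,H_2\subset H$ have dimension $\lfloor h/4\rfloor$. Define $\iota:\mathbb F_q^n\to\{0,1\}^{bs}$ by replacing each symbol with its indicator vector and padding with zeros. Then
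$$|\iota(a)|^2=n,\qquad|\iota(a)-\iota(a')|^2=2d(a,a').$$
Adding a fixed word $a$ acts on the images by a permutation $\pi_a$ of the coordinates.

By Lemma 6, we can find a regular cluster in $\iota(GH_1)$ and another in $\iota(GH_2)$. Let $S_1\subset H_1$ and $S_2\subset H_2$ be the corresponding sets of messages. Every translate of $S_i$ again gives a regular cluster, with a permuted center.

A message $z=z_1-z_2-z_3$ is a solution if and only if
$$|\iota(Gz_1)-\pi_{Gz_3+y}\,\iota(Gz_2)|^2\le2w.\tag{6}$$

This already bounds the number of solutions. Choose $z_1\in S_1$, $z_2\in S_2$ and $z_3\in\mathbb F_q^k$ uniformly and independently. Then $z$ is uniform in $\mathbb F_q^k$. By Lemma 7 and Markov's inequality, it is a solution with probability at most $8^{-t}$.

**Listing.** The algorithm has three steps.

1. For $i=1,2$, cover $H_i$ greedily by translates of $S_i$. Split each translate into at most $2|S_i|/2^t$ *groups* of size at most $2^t$.

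2. Consider each pair of groups $U\subset H_1$ and $V\subset H_2$. For every $z_3\in H_3$, compute
$$\Phi_{U,V}(z_3)=\sum_{z_1\in U,\ z_2\in V}\psi\big(\iota(Gz_1),\,\pi\iota(Gz_2)\big)^t-\Theta^t,\qquad\pi=\pi_{Gz_3+y}.$$
Here $\psi$ and $\Theta$ refer to the cluster from which $U$ was cut, and to the image under $\pi$ of the cluster from which $V$ was cut.

3. Whenever $\Phi_{U,V}(z_3)\ge0$, test all $(z_1,z_2)\in U\times V$ directly.

Since $t$ is even, Lemma 7 and (6) show that every solution is found.

**Running time.** We omit factors $\mathrm{poly}(n,k,q)$, which also cover the bit lengths.

In step 1, a random translate covers in expectation an $|S_i|/|H_i|$ fraction of the uncovered points. So the translates chosen greedily have total size $O(|H_i|\log|H_i|)$. They can be found in time $|H_i|^2\le q^{h/2}$. Up to omitted factors, there are $|H_1||H_2|/4^t$ pairs of groups.

For step 2, let $c,c'$ be the two centers before $\pi$ is applied. The quantities $\psi(x,\pi x')$ and $\Theta$ are affine functions of $\langle x,\pi x'\rangle$ and $\langle c,\pi c'\rangle$, with coefficients independent of $z_3$. Up to a constant, each of these inner products is a sum over $j\le n$ of a function of the single symbol $(Gz_3+y)_j$. Hence $\psi$ and $\Theta$ are linear combinations of the constant function and a fixed set of at most $qn$ additive characters of $H_3$.

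Their $t$-th powers have at most $\binom{qn+t}{t}\le b^{O(s)}$ terms. So the Fourier expansion of $\Phi_{U,V}$ can be computed in time $b^{O(s)}\le|H_3|$. One fast Fourier transform then evaluates $\Phi_{U,V}$ on all of $H_3$, in time $|H_3|$. We compute exactly in $\mathbb Q(e^{2\pi i/p})$, where $p$ is the characteristic. Over all pairs of groups, step 2 costs $q^k4^{-t}$.

For step 3, fix two translates and $z_3$. By Lemma 7, the sum of $\psi^t$ over all their pairs of points is at most $|S_1||S_2|\,8^{-t}\Theta^t$. So at most $|S_1||S_2|\,8^{-t}$ pairs of groups are tested, each at cost $4^t$. In total step 3 costs $q^k2^{-t}$.

Together with (5), this proves the following.

**Theorem 2** *There is an absolute constant $\gamma>0$ with the following property. Let $G:\mathbb F_q^k\to\mathbb F_q^n$ be linear and let $w\ge1$ be an integer. Let $H$ be a given subspace of dimension $h\ge1$ with $\mathrm{wt}(Gz)\ge w$ for all nonzero $z\in H$. Then for every $y$, at most*
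$$4\,q^{\,k-\gamma h/\log(qn/h)}$$
*messages $z$ satisfy $d(Gz,y)\le w$. They can be listed deterministically within this bound times $\mathrm{poly}(n,k,q)$.*

Taking $H=\mathbb F_q^k$ and $w$ equal to the minimum distance gives the third result stated in the introduction.

**The minimum distance.** Let $G$ be injective and $k\ge2$.

Suppose first that $q<(en/k)^2$. Take any $H$ of dimension $h=\lfloor k/2\rfloor$, and compute the minimum distance $w$ of $GH$ exhaustively. Theorem 2 with $y=0$ lists all codewords of weight at most $w$, and a lightest nonzero codeword is among them. In this case $q\le\mathrm{poly}(n)$ and $\log(qn/h)\lesssim\log(2n/k)$.

Suppose now that $q\ge(en/k)^2$. The coordinates on which a minimum weight codeword vanishes have rank $k-1$, as linear forms on $\mathbb F_q^k$. Otherwise a two-dimensional subcode would vanish on them, and it would contain a lighter nonzero word. So it suffices to try every set of $k-1$ coordinates. There are at most $(en/k)^k\le q^{k/2}$ such sets.

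**Theorem 3** *There is an absolute constant $\gamma>0$ such that a minimum weight nonzero codeword of any linear code of length $n$ and dimension $k$ over $\mathbb F_q$ can be found deterministically in time $q^{k(1-\gamma/\log(2n/k))}\,\mathrm{poly}(n,\log q)$.*

**Limits of listing.** Two observations show that the counting bound of Theorem 2 leaves little room for improvement.

First, let $Q$ be a power of two and $2\le j\le Q$. Concatenate the Reed–Solomon code of length $Q$ and dimension $j$ over $\mathbb F_Q$ with the Hadamard code (a construction similar to the gadget of [9]). The result is a binary code with $n=Q^2$ and $k=j\log Q$. Its number of minimum weight words is
$$(Q-1)\binom Q{j-1}\ge2^kj^{-j}=2^{k-O(k\log k/\log n)}.$$
For these parameters the saving of Theorem 2 is optimal up to a factor $O(\log k)$.

Second, take a binary linear code of distance $(1-\epsilon)n/2$, with $\epsilon$ small and fixed. A random ball of this radius contains on average at least $2^{k-O(\epsilon^2n+1)}$ codewords. So Theorem 2 implies that the rate is $O(\epsilon^2\log(1/\epsilon))$ as $n\to\infty$. This is the order of the linear programming bound [12]. A saving of larger order than $1/\log(1/R)$ in the counting bound, as $R\to0$, would improve that order.

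## 6 Approximation for codes of any length

In this section we remove the dependence of the exponent on $n$, at the price of an approximation. We reduce a binary code to $n$ codes of length $O(k/\epsilon^3)$. Theorem 2 needs a lower bound on weights only inside $H$, so we can afford to derandomize the reduction.

If $\epsilon<1/n$ we use Theorem 3, and if $n\ge2^k$ we use exhaustive search. Otherwise choose a power of two $\delta\in[\epsilon/12,\epsilon/6]$. Take $H$ of dimension $h=\lfloor k/2\rfloor$, and find a lightest nonzero word of $GH$. Let $w$ be its weight and put $p=w/n$.

Let $\ell$ be the largest odd integer not exceeding $\max(1,\delta/p)$. Then $(\ell-1)p\le\delta$ and $\ell p\ge\delta/3$. Put $n'=\lceil6k/\delta^3\rceil$ and $W=n'\ell p$, so that $W\ge2k/\delta^2$.

**The short codes.** Index the coordinates by $\mathbb Z_n$. Given indices $i_{a,j}\in\mathbb Z_n$ for $a\le n'$ and $j\le\ell$, define for each shift $\tau\in\mathbb Z_n$ the linear map
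$$(G_\tau z)_a=\bigoplus_{j\le\ell}(Gz)_{i_{a,j}+\tau}.$$
For every choice of the indices and every $z$,
$$\frac1n\sum_\tau\mathrm{wt}(G_\tau z)\le W\cdot\frac{\mathrm{wt}(Gz)}w.\tag{7}$$

Suppose now that the indices are independent and uniform. Fix $\tau$ and a nonzero $z\in H$, and let $x=\mathrm{wt}(Gz)/n\ge p$. The bits of $G_\tau z$ are independent, and each equals 1 with probability $(1-(1-2x)^\ell)/2$. As $\ell$ is odd, this probability is nondecreasing in $x$. So it is at least $\ell p(1-p)^{\ell-1}\ge(1-\delta)\ell p$.

It follows that the sum
$$\Psi=\sum_\tau\ \sum_{0\ne z\in H}(1-\delta)^{\mathrm{wt}(G_\tau z)}$$
has expectation at most $4^ke^{-\delta(1-\delta)W}\le e^{-\delta(1-2\delta)W}$. On the other hand, a single term with $\mathrm{wt}(G_\tau z)<(1-3\delta)W$ would exceed this bound, because $\ln(1-\delta)\ge-\delta-\delta^2$.

We fix the indices one at a time, without increasing the conditional expectation of $\Psi$. Each term of that expectation is a product of $n'$ explicit factors, so this takes time $2^h\,\mathrm{poly}(n)$. At the end, $\mathrm{wt}(G_\tau z)\ge w'=\lceil(1-3\delta)W\rceil$ for every $\tau$ and every nonzero $z\in H$.

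**The search.** Apply Theorem 2 to each $G_\tau$, with radius $w'$ and $y=0$. Here $\log(2n'/h)\lesssim\log(1/\epsilon)$. Evaluate $G$ on every listed nonzero message. Return the lightest word found, including the one from $GH$.

Let $\lambda$ be the true minimum distance. If $\lambda\le(1-3\delta)w$, then by (7) an optimal message is listed for some $\tau$, and the answer is exact. Otherwise the word from $GH$ has weight $w<\lambda/(1-3\delta)\le(1+\epsilon)\lambda$. This proves the following.

**Theorem 4** *There is an absolute constant $\gamma>0$ with the following property. Given $0<\epsilon\le1/2$ and a binary linear code of length $n$ and dimension $k$, a nonzero codeword of weight at most $1+\epsilon$ times the minimum distance can be found deterministically in time $2^{k(1-\gamma/\log(1/\epsilon))}\,\mathrm{poly}(n)$.*

## 7 Open problems

We leave the following questions open:

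- Can the nearest codeword problem, at arbitrary radius, be solved in time $2^{k-\Omega(k/\log k)}$ for binary codes of polynomial length?
- For codes of length $n=Ck$, does SETH force the saving to tend to zero as the constant $C$ grows?
- Can the $O(\log k)$ gap between Theorem 2 and the Reed–Solomon example be closed?
- What is the best constant in Theorem 1, and can the method give a practical algorithm?
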